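# Which Simple Sets Can Be Split Off for Free? The Box Index and a Subspace Douglas–Rachford Method

Claude

*Autonomous unpublished manuscript*

**Abstract**
Splitting methods regard a constraint set as simple when its projection is cheap. We ask when such a set is also cheap to combine with a second term. The problem is to minimize $h+g$ to accuracy $\varepsilon$, where $h$ is closed and convex with bounded domain, and $g$ is a Lipschitz convex function available only through its proximal operator. We attach to $h$ an integer $\nu$, its box index, which depends on $\varepsilon$ and on the Lipschitz bound. It is the largest dimension in which $h$ resembles a face of a box together with its normal cone. Up to constant factors in the Lipschitz bound, we prove two results. First, deterministic methods that know $h$ need $\Omega(\nu)$ proximal calls in the worst case, and $O((\nu+1)^2\log^3(1/\varepsilon))$ calls suffice. Second, a subspace Douglas–Rachford method that sees $h$ only through its proximal operator stops after $(\log(1/\varepsilon))^{O(\log(\nu+2))}$ calls. On any family of terms $h$, its worst-case error decays faster than every power of the number of calls whenever that of some deterministic method does. Balls and circular cones have bounded index, whereas boxes have the largest possible order. The bounds count oracle calls and do not otherwise depend on the dimension.

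**Keywords** Douglas–Rachford splitting method · Proximal operator · Oracle complexity · Simple sets · Kolmogorov width

## 1 Introduction

We study the composite convex problem

$$\min_{x\in\mathbb R^n}\ \Phi(x):=h(x)+g(x).\tag{1.1}$$

Throughout, $h$ is proper, closed and convex with domain in the Euclidean unit ball $\mathbb B$, and $g$ is convex and $\Lambda$-Lipschitz on $\mathbb R^n$. The function $g$ is a black box. One *call* takes a point $z$ and any step $\beta>0$, and returns

$$y=\operatorname{prox}_{\beta g}(z):=\arg\min_v\Big\{g(v)+\frac1{2\beta}\|v-z\|^2\Big\}$$

together with $g(y)$. We seek an *$\varepsilon$-solution*, a point with $\Phi(x)\le\Phi^*+\varepsilon$, where $\Phi^*$ is the optimal value. We assume $0<\varepsilon\le\Lambda/4$ and write $J=\lceil\log_2(\Lambda/\varepsilon)\rceil$.

The basic case is the indicator $h=\iota_X$ of a compact convex set. After scaling, (1.1) covers the following problems.

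- *Constrained regularized least squares.* Here $h(x)=\frac12\|Kx-d\|^2+\iota_X(x)$. Qu, He and Han [15] discuss total variation and nuclear norm regularizers over a box, and the $\ell_1$ norm over a ball.
- *Linearly constrained separable programs.* The general model of [15] minimizes $f(x)+g(y)$ subject to $Ax+By=b$, $x\in X$, $y\in Y$. If it is feasible and $X,Y$ are compact, eliminating $x$ gives $h(y)=\iota_Y(y)+\min\{f(x):x\in X,\ Ax+By=b\}$.
- *Convex feasibility.* Here $h=\iota_X$ and $g=\operatorname{dist}(\cdot,Y)$. One call costs one projection onto $Y$.

Proximal gradient and alternating direction methods lead to subproblems in which a function and a set appear together. These can be hard even when each is simple by itself. The customized Douglas–Rachford method of Han et al. [8] therefore calls the proximal operator and the projection separately. The authors of [15] add partial inertia to this method and leave its convergence rate open. Behind that question lies a more basic one: what does it cost to split off a given set, and for which sets can acceleration remove the cost?

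Douglas–Rachford splitting solves (1.1) in $O(\Lambda/\varepsilon)$ calls [4]. This is optimal when *both* terms are chosen adversarially [18]; see also [13]. Those lower bounds do not address a prescribed $h$. Several special structures are known to help: smoothness with strong convexity [7], pairs whose proximal operators compose [20], low-rank changes of metric [2], and a small number of functional constraints [19]. We know of no earlier necessary and sufficient condition. The influence of the feasible set has been studied for subgradient oracles [3, 12], but there the Euclidean ball is a hardest subset of $\mathbb B$. For proximal oracles it is among the easiest.

We show that a single obstruction decides the matter. A box has faces of large dimension whose normal cones also have large dimension. The *box index* $\nu(h;\Lambda,\varepsilon)$ of Definition 2 measures how far $h$ imitates this configuration. Let $\mathcal N(h;\Lambda,\varepsilon)$ be the least number of calls with which a deterministic method that knows $h,\Lambda,\varepsilon$ finds an $\varepsilon$-solution for every admissible $g$. Our results are as follows.

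1. For every $h$, with an absolute constant $C$ (Theorems 2 and 3),
$$\Big\lfloor\frac{\nu(h;\Lambda/3,\varepsilon)}{400}\Big\rfloor\le\mathcal N(h;\Lambda,\varepsilon)\le C\big(\nu(h;\Lambda,\varepsilon)+1\big)^2J^3.\tag{1.2}$$
2. One splitting method, which uses only $\Lambda$, $\varepsilon$ and the two proximal operators, needs at most $J^{C\log(\nu+2)}$ evaluations of each, where $\nu=\nu(h;2\Lambda,\varepsilon)$ (Theorem 1). It has subpolynomial complexity on every family of terms $h$ on which any deterministic method does (Corollary 1).
3. Balls, half-spaces, circular cones and bounded intersections of a fixed number of them have index bounded independently of $n$ and $\varepsilon$. The cube has index of order $\min\{n,\Lambda/\varepsilon\}$. Among $\ell_p$ balls, only $p=2$ has subpolynomial complexity uniformly in $n$ (Sect. 5).

No error bound, transversality or strong convexity is assumed. The results do have restrictions. The lower bound concerns deterministic methods and the worst $g$, so a particular regularizer may be easier. The upper bound in (1.2) allows unlimited computation with $h$. The exponents in Theorem 1 are large, and we make no claim about practical speed.

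Section 2 defines the index and collects three lemmas. Section 3 presents and analyzes the algorithm. Section 4 proves (1.2), Sect. 5 treats concrete sets, and Sect. 6 lists open questions.

## 2 Preliminaries

The letters $C,c$ denote positive absolute constants. We write $h^*$ for the conjugate of $h$, and

$$\Delta(x,u):=h(x)+h^*(u)-\langle x,u\rangle\ge0$$

for the Fenchel–Young gap. It is convex in each argument, and

$$\Delta(x,u')=h(x)-h(x')-\langle u',x-x'\rangle\qquad\text{if }u'\in\partial h(x').\tag{2.1}$$

**Definition 1** A *$t$-face* of $h$ is a pair $(P,D)$ of nonempty compact sets with $\Delta\le t$ on $P\times D$.

For $h=\iota_X$, this means that $P\subset X$ and that every point of $P$ maximizes every linear form in $D$ over $X$, up to an error $t$.

An *$m$-box* is a set $\{x_0+\sum_{i=1}^m\lambda_ia_i:|\lambda_i|\le1\}$ with linearly independent $a_i$. Let $a_i^*$ be the dual basis in $\operatorname{span}\{a_i\}$. The inradius of the box in its affine hull is $1/\max_i\|a_i^*\|$.

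**Definition 2** For $\Lambda,\varepsilon>0$, the *box index* $\nu(h;\Lambda,\varepsilon)$ is the largest $m$ for which there are $m$-boxes $P$ and $D\subset\Lambda\mathbb B$, with inradii $r$ and $\rho$, such that $r\rho\ge\varepsilon$ and $(P,D)$ is an $r\rho$-face. It is $0$ if there are no such boxes.

The Kolmogorov width of a compact set $S$ is

$$d_k(S):=\min_{\dim E\le k}\ \max_{x\in S}\operatorname{dist}(x,E),$$

where $E$ ranges over linear subspaces. Part (ii) of the next lemma is a maximal-volume argument of a kind classical in the theory of widths [14].

**Lemma 1**

(i) *For an integer $1\le q\le m$, an $m$-box of inradius $r$ contains an $\lfloor m/q\rfloor$-box of inradius at least $r\sqrt q$.*

(ii) *A compact convex set $S$ with $d_m(S)>0$ contains an $m$-box of inradius at least $d_m(S)/(2m)$.*

(iii) *The vertex set $V$ of an $m$-box of inradius $r$ satisfies $d_k(V)^2\ge(m-2k)r^2$.*

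*Proof* (i) Take $\lfloor m/q\rfloor$ disjoint groups of $q$ indices. In each group choose signs $s_i$ with $\|\sum s_ia_i^*\|^2\le q/r^2$, which is possible by averaging over the signs. The vectors $\sum s_ia_i$ generate a box inside the given one. They are biorthogonal to the vectors $q^{-1}\sum s_ia_i^*$, which have norm at most $1/(r\sqrt q)$. Projecting the latter onto the span of the former gives the dual basis.

(ii) Choose $v_0,\dots,v_m\in S$ spanning a simplex of maximal $m$-volume. Each $v_i$ is a point of $S$ farthest from the affine hull of the other vertices. That hull lies in a subspace of dimension at most $m$, so every height of the simplex is at least $d_m(S)$. The box $v_0+\sum_i[0,1/m](v_i-v_0)$ lies in the simplex and has the required inradius.

(iii) We may assume $k\le m$. Let $Q$ project onto the orthogonal complement of a subspace of dimension at most $k$. Since $\sum a_i(a_i^*)^\top$ is an orthogonal projector of rank $m$,

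$$m-k\le\sum_i\langle Qa_i,a_i^*\rangle\le\frac{\sqrt m}{r}\Big(\sum_i\|Qa_i\|^2\Big)^{1/2}.$$

The mean of $\|Qv\|^2$ over $V$ is at least $\sum\|Qa_i\|^2\ge(m-k)^2r^2/m\ge(m-2k)r^2$. □

Part (i) implies, for every integer $q\ge1$,

$$\nu(h;\Lambda,q\varepsilon)\ge\lfloor\nu(h;\Lambda,\varepsilon)/q\rfloor.\tag{2.2}$$

The index of an indicator depends only on $\varepsilon/\Lambda$. For sets, therefore, a constant factor in $\Lambda$ changes $\nu+1$ by at most a constant factor.

**Lemma 2** *Let $m=\nu(h;\Lambda,\varepsilon)+1$. Every $t$-face with $t\ge\varepsilon$ and $D\subset\Lambda\mathbb B$ satisfies $d_m(P)\,d_m(D)\le4m^2t$.*

*Proof* The convex hulls of $P$ and $D$ also form a $t$-face. If the inequality failed, Lemma 1(ii) would give $m$-boxes in these hulls whose inradii have product greater than $t$. This contradicts the definition of $\nu$. □

The last lemma is a center-of-gravity method with a Gaussian prior; compare the mistake bounds in [6]. It uses Grünbaum's inequality for log-concave densities [10]: every half-space containing the mean has probability at least $1/e$.

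**Lemma 3** *Let $S$ be a $d$-dimensional subspace of a Euclidean space, and let $R\ge0$ and $R_0,\delta>0$. There is a deterministic rule that proposes points $z_1,z_2,\dots$, receiving a unit vector $n_i$ after each $z_i$, with the following property. If some $z$ with $\|z\|\le R_0$ and $\operatorname{dist}(z,S)\le R$ satisfies $\langle n_i,z_i-z\rangle\ge\delta$ for $i=1,\dots,N$, then*

$$N\le2+18R^2/\delta^2+2d\log(1+9R_0^2/\delta^2).$$

*Proof* Put $\sigma=\delta/3$. Let $\pi_0$ be the centered Gaussian density with variance $\sigma^2+R_0^2$ on $S$ and $\sigma^2$ on $S^\perp$. Let $z_i$ be the centroid of $\pi_{i-1}$, and set

$$\pi_i(v)=\pi_{i-1}(v)e^{-l_i(v)},\qquad l_i(v)=\big(1+\langle n_i,v-z_i\rangle/\sigma\big)_+.$$

Each $\pi_i$ is log-concave. By Grünbaum's inequality, a step multiplies the total mass by at most $1-e^{-1}(1-e^{-1})<e^{-0.26}$.

Let $\mu$ be the Gaussian law with mean $z$ and covariance $\sigma^2I$. For a standard normal variable $\gamma$ we have $\mathbb E_\mu l_i\le\mathbb E(\gamma-2)_+<0.01$. Jensen's inequality gives

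$$-0.26N\ge\log\int\pi_N\ge-\mathrm{KL}(\mu\|\pi_0)-0.01N.$$

The claim follows from $2\,\mathrm{KL}(\mu\|\pi_0)\le1+R^2/\sigma^2+d\log(1+R_0^2/\sigma^2)$. □

## 3 The Algorithm and Its Convergence Analysis

Dividing $\Phi$ and $\varepsilon$ by $\Lambda$, we assume $\Lambda=1$ until the statement of Theorem 1. Note that $J\ge2$.

### 3.1 Algorithm

An inertial method extrapolates along the last displacement. We instead search the span of the past iterates, as subspace methods do in smooth minimization [11].

Let $E$ be a subspace with orthogonal projector $\Pi$, and write $v^\perp=v-\Pi v$. For $z\in E$ and $\beta>0$, consider the Douglas–Rachford step compressed to $E$:

$$x=\operatorname{prox}_{\beta h}(z),\qquad y=\operatorname{prox}_{\beta g}(2\Pi x-z),\qquad G(z)=\Pi(x-y).\tag{3.1}$$

The vectors $u=(z-x)/\beta\in\partial h(x)$ and $w=(2\Pi x-z-y)/\beta\in\partial g(y)$ satisfy

$$\|x\|\le1,\quad\|w\|\le1,\quad\Pi(u+w)=G(z)/\beta,\quad u^\perp=-x^\perp/\beta,\quad w^\perp=-y^\perp/\beta.\tag{3.2}$$

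When $G(z)=0$, the optimality conditions $x=y$ and $u+w=0$ hold within $E$. The *energy*

$$\theta:=\big(\|x^\perp\|^2+\|y^\perp\|^2\big)/\beta$$

controls their failure outside $E$:

$$\|(x-y)^\perp\|\le\sqrt{2\beta\theta},\qquad\|(u+w)^\perp\|\le\sqrt{2\theta/\beta}.\tag{3.3}$$

**Algorithm 1** A subspace Douglas–Rachford method for (1.1).

> Set $\tau=\varepsilon/(16J)$, $\eta=\tau/40$ and $E_0=\{0\}$. For $k=0,1,\dots$:
>
> 1. For each $\beta\in\{2^{-J},2^{-J+1},\dots,2^J\}$, use Lemma 4 with $E=E_k$ to find $z\in E_k$ such that $\|G(z)\|\le\eta\min\{1,\beta\}$. Record $x(\beta)$, $y(\beta)$ and $\theta(\beta)$.
> 2. If $\theta(\beta)\le\tau$ for every $\beta$, return $x(2^{-J})$.
> 3. Otherwise let $\beta_k$ maximize $\theta(\beta)$. Put $x_k=x(\beta_k)$, $y_k=y(\beta_k)$ and $E_{k+1}=E_k+\operatorname{span}\{x_k,y_k\}$.

The method uses no function values and no estimate of the index.

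### 3.2 Convergence Analysis

We show that a long run produces a $t$-face whose two sets are both wide, which Lemma 2 forbids.

**Lemma 4** *For each $\beta$, Step 1 can be carried out with $C(1+\dim E)J$ evaluations of (3.1).*

*Proof* The maps $\Pi\operatorname{prox}_{\beta h}$ and $\Pi\operatorname{prox}_{\beta g}$ are firmly nonexpansive on $E$, so their reflections $T_h,T_g$ are nonexpansive. Hence $G=(I-T_gT_h)/2$ is firmly nonexpansive. By (3.2), the vector $z-G(z)=\Pi(x-\beta w)$ has norm at most $1+\beta$. Brouwer's theorem gives a zero $\bar z$ of $G$ with $\|\bar z\|\le1+\beta$, and

$$\langle G(z),z-\bar z\rangle\ge\|G(z)\|^2.$$

Apply Lemma 3 in the space $E$, with $S=E$, $R=0$, $R_0=1+\beta$ and $\delta=\eta\min\{1,\beta\}$. Answer with $n_i=G(z_i)/\|G(z_i)\|$ until $\|G(z_i)\|\le\delta$. The bound follows because $\log(R_0/\delta)\le CJ$. □

Every recorded point satisfies

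$$\|\Pi(x-y)\|\le\eta,\qquad\|\Pi(u+w)\|\le\eta,\qquad|\langle u,x\rangle+\langle w,y\rangle+\theta|\le2\eta.\tag{3.4}$$

The last bound holds because the expression equals $\langle\Pi(u+w),x\rangle-\langle w,\Pi(x-y)\rangle$.

**Lemma 5** *Fix an iteration. Put $F(\beta)=h(x(\beta))+g(y(\beta))$ and $\bar\theta=\max\{\tau,\max_\beta\theta(\beta)\}$. Then $|F(\beta)-\Phi^*|\le7J\bar\theta$ for every $\beta$. If the algorithm stops, it returns an $\varepsilon$-solution.*

*Proof* Let primes refer to the step $2\beta$. Split the subgradient inequalities along $E$ and $E^\perp$. By (3.2) and (3.4),

$$F'-F\ge\langle u,x'-x\rangle+\langle w,y'-y\rangle\ge-4\eta+\theta-\sqrt{2\theta\theta'}\ge-4\eta-\theta'/2\ge-\bar\theta.\tag{3.5}$$

At the smallest step, Lipschitz continuity of $g$ and (3.3) give

$$\Phi^*\le\Phi(x(2^{-J}))\le F(2^{-J})+\eta+\sqrt{2\varepsilon\bar\theta}.\tag{3.6}$$

At the largest step, for a minimizer $x^*$,

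$$\Phi^*\ge F(2^J)+\langle u+w,x^*\rangle-\langle u,x\rangle-\langle w,y\rangle\ge F(2^J)-3\eta-\sqrt{2\varepsilon\bar\theta}.\tag{3.7}$$

There are $2J$ doublings, and $\sqrt{2\varepsilon\bar\theta}\le4J\bar\theta$. Thus (3.5)–(3.7) prove the first claim. At termination $\bar\theta=\tau$, and they bound the error by $2J\tau+4\eta+2\sqrt{2\varepsilon\tau}<\varepsilon$. □

Call an iteration *active* if it reaches Step 3, and index the quantities selected there by $k$. An active iteration enlarges $E_k$, so there are finitely many. Let $Q_k$ project onto $E_{k+1}\cap E_k^\perp$. These projectors are mutually orthogonal, and $x_k,y_k,u_k,w_k\in E_{k+1}$.

**Lemma 6** *The active iterations can be partitioned into at most $CJ^3$ classes as follows. Each class has numbers $\beta$ and $t\ge\tau$ such that the vectors*

$$\xi_j=4x_j/\sqrt{t\beta},\qquad\zeta_j=4\sqrt{\beta/t}\;u_j$$

*satisfy, for all $i<j$ in the class,*

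$$\|Q_i\xi_j\|\ge1+\frac{2\Delta(x_j,u_i)}t,\qquad\|Q_i\zeta_j\|\ge1+\frac{2\Delta(x_i,u_j)}t,\qquad Q_j\xi_i=Q_j\zeta_i=0.\tag{3.8}$$

*In a class with at least $40$ members, $\|u_j\|\le2$ for every $j$.*

*Proof* By (3.2), $\tau<\theta_k\le\beta_k^{-1}+\beta_k\le2^{J+1}$. Classify an iteration by three data:

- its step $\beta$;
- the number $t\in\{\tau,2\tau,4\tau,\dots\}$ with $t\le\theta_k<2t$;
- the integer $\lfloor4(F_k-\Phi^*)/t\rfloor$.

Each takes $O(J)$ values, the third by Lemma 5. Within a class, $|F_i-F_j|\le t/4$.

For any two members $a,b$ of a class, (2.1), convexity of $g$ and (3.4) give

$$\begin{aligned}\Delta(x_b,u_a)&\le F_b-F_a-\langle u_a,x_b-x_a\rangle-\langle w_a,y_b-y_a\rangle\\&\le-\tfrac34t+2\eta-\langle u_a+w_a,x_b\rangle+\langle w_a,x_b-y_b\rangle.\end{aligned}\tag{3.9}$$

Let $i<j$, and first take $(a,b)=(i,j)$. Since $w_i\in E_j$, the last term is at most $\eta$. Splitting $u_i+w_i$ and using (3.3), we obtain

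$$\Delta(x_j,u_i)\le-\tfrac34t+4\eta+2\sqrt{t/\beta}\,\|Q_ix_j\|.$$

Next take $(a,b)=(j,i)$. Since $x_i\in E_j$, we have $|\langle u_j+w_j,x_i\rangle|\le\eta$. Splitting $x_i-y_i$ gives

$$\Delta(x_i,u_j)\le-\tfrac34t+4\eta+2\sqrt{t\beta}\,\|Q_iw_j\|.$$

Here $\|Q_i(u_j+w_j)\|\le\eta\min\{1,\beta\}/\beta$. Replacing $w_j$ by $u_j$ therefore costs at most $2\eta\sqrt t\le t/20$. As $4\eta\le t/10$, both inequalities in (3.8) follow. The equalities hold because $x_i,u_i\in E_j$.

Finally, the component of $u_j$ in $E_j$ has norm at most $1+\eta$. Apply (3.8) to the last member of a class with at least $40$ members. This yields $39\le16(\beta/t)(1+\eta)^2$, so $t/\beta\le1/2$. Every member then satisfies $\|u_j\|^2\le(1+\eta)^2+2t/\beta\le4$. □

Thus later iterates have components along every earlier direction of their class, in both the primal and the dual variable. When the index is small, these components must grow very rapidly.

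**Lemma 7** *Let $m=\nu(h;2,\varepsilon)+1$ and $A=2^{24}m^4J^2$. For every integer $\ell\ge0$, each class has fewer than*

$$3A\,(4m)^\ell\,(32/\tau)^{(3/4)^\ell}$$

*members.*

*Proof* We may assume that the class has at least $40$ members. An *interval* is a set $I$ of at least two consecutive members. Put $Q_I=\sum_{i\in I}Q_i$ and

$$H(I)=\max_{j\in I}\|Q_I\xi_j\|,\qquad H'(I)=\max_{j\in I}\|Q_I\zeta_j\|,\qquad W(I)=H(I)H'(I).$$

By Lemma 6,

$$H(I),\,H'(I)\ge\sqrt{|I|-1},\qquad W(I)\le32/\tau.\tag{3.10}$$

Suppose that $I$ consists of $4m$ consecutive intervals $I_1,\dots,I_{4m}$. Let $I^-$ be the union of the first $2m$ and $I^+$ the union of the others. Put $d^\pm=d_m(\{\xi_j:j\in I^\pm\})$ and $\hat d^\pm=d_m(\{\zeta_j:j\in I^\pm\})$.

We first bound these widths from above. By (3.8), the points $x_j$ with $j\in I^+$ and the vectors $u_i$ with $i\in I^-$ form a $t'$-face for $t'=16JtH(I)\ge\varepsilon$. With the halves exchanged, the same holds with $H'(I)$ in place of $H(I)$. Lemma 2 gives

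$$d^+\hat d^-\le2^{10}m^2J\,H(I),\qquad d^-\hat d^+\le2^{10}m^2J\,H'(I).\tag{3.11}$$

For a lower bound, choose $j_b\in I_b$ attaining $H(I_b)$. Form the matrix with columns $v_b=Q_I\xi_{j_b}$ for $1\le b\le2m$. The projector $Q_{I_b}$ annihilates $v_1,\dots,v_{b-1}$, so $v_b$ lies at distance at least $H(I_b)$ from their span. The singular values $\sigma_1\ge\dots\ge\sigma_{2m}$ therefore satisfy

$$\prod_i\sigma_i\ge\prod_{b\le2m}H(I_b),\qquad\sum_{i\le m}\sigma_i^2\le2mH(I)^2,\qquad\sum_{i>m}\sigma_i^2\le2m(d^-)^2.$$

The last bound is the Eckart–Young theorem, since projection does not increase widths. The arithmetic–geometric mean inequality now gives

$$2H(I)\,d^-\ge\Big(\prod_{b\le2m}H(I_b)\Big)^{1/m}.$$

The same argument applies to $d^+$, $\hat d^-$ and $\hat d^+$. Multiplying the four inequalities and using (3.11), we get $\min_bW(I_b)^4\le A\,W(I)^3$. Equivalently,

$$W(I)/A\ge\big(\min_bW(I_b)/A\big)^{4/3}.\tag{3.12}$$

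Put $\gamma=(32/\tau)^{(3/4)^\ell}$ and $n_0=\lceil A\gamma\rceil+1\le3A\gamma$. By (3.10), every interval of length $n_0$ has $W/A\ge\gamma$. By (3.12) and induction, an interval of length $n_0(4m)^\ell$ would have $W/A\ge32/\tau$. This contradicts (3.10). □

**Theorem 1** *Let $\nu=\nu(h;2\Lambda,\varepsilon)$. Algorithm 1 returns an $\varepsilon$-solution of (1.1). For every integer $\ell\ge0$, it evaluates each proximal operator at most*

$$C\,J^{14}\,(4\nu+4)^{2\ell+8}\,(\Lambda/\varepsilon)^{2(3/4)^\ell}\tag{3.13}$$

*times. In particular, it uses at most $J^{C\log(\nu+2)}$ evaluations.*

*Proof* Normalize $\Lambda=1$. By Lemmas 6 and 7, the number of active iterations is at most

$$k_*=CJ^6(4\nu+4)^{\ell+4}\varepsilon^{-(3/4)^\ell}.$$

Since $\dim E_k\le2k$, Lemma 4 bounds the total cost by $CJ^2(k_*+1)^2$. Lemma 5 gives the accuracy. For the last claim take $\ell=\lceil\log_{4/3}J\rceil$, which makes the final factor of (3.13) at most $4$. □

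*Remark 1* The cuts in Lemma 4 all retain the ball of radius $\delta$ about $\bar z$. The ellipsoid method can therefore replace the centroid rule, at the price of one more factor $k_*$. The bound $J^{C\log(\nu+2)}$ keeps its form, and all work outside the oracles is then elementary linear algebra.

## 4 The Complexity of Splitting Off a Given Term

In this section the method knows $h$ completely, and only calls to $g$ are counted.

### 4.1 Lower Bound

We use a resisting oracle [12] with a chain of the type in [18]. The additional difficulty is that the chain must fit inside a prescribed face. We arrange this by freezing coordinates that grow large, as in discrepancy theory [1].

**Theorem 2** $\mathcal N(h;3\Lambda,\varepsilon)\ge\lfloor\nu(h;\Lambda,\varepsilon)/400\rfloor$.

*Proof* Let $m=\lfloor\nu/100\rfloor$ and $k=\lfloor m/4\rfloor=\lfloor\nu/400\rfloor$, and assume $k\ge1$. By Lemma 1(i), there is a $t$-face $(P,D)$ of $m$-boxes with $t\ge\varepsilon$ and $D\subset\Lambda\mathbb B$, whose inradii satisfy $r\rho\ge100t$. Let $x_0,u_0$ be the centers. Put $\delta_1=r/4$ and $\delta_2=\rho/4$, so that $\delta_1\delta_2>6t$.

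Consider a method that makes $k-1$ calls $(z_s,\beta_s)$ and returns $\hat x$. Put $q_s=z_s+\beta_su_0-x_0$ for $s<k$, and $q_k=\hat x-x_0$. We construct orthonormal vectors $e_1,f_1,\dots,e_k,f_k$. The pair $e_s,f_s$ is chosen after $q_s$ is announced and is orthogonal to $q_1,\dots,q_s$. We also ensure that

$$x^\circ:=x_0+\delta_1\sum_{j\le k}e_j\in P,\qquad u^\circ:=u_0+\delta_2\sum_{j\le k}f_j\in D.\tag{4.1}$$

Let $a_i$ be the generators of $P$, and let $\lambda_i=\delta_1\sum_{j<s}\langle a_i^*,e_j\rangle$ be the current coordinates. Choose $e_s\in\operatorname{span}\{a_i\}$ orthogonal also to every $a_i^*$ with $|\lambda_i|>1/2$. Choose its sign so that $\sum_i\lambda_i\langle a_i^*,e_s\rangle\le0$. By Bessel's inequality, at every stage

$$\sum_i\lambda_i^2\le\delta_1^2\sum_i\sum_j\langle a_i^*,e_j\rangle^2\le m/16.$$

Thus at most $m/4$ coordinates are frozen. Choose $f_s$ in the same way for $D$. Each choice is subject to at most $3k-1+m/4<m$ linear conditions, so it is possible. A step changes a coordinate by at most $1/4$, and frozen coordinates do not move. This proves (4.1).

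Now define

$$\psi_1(v)=\delta_1-\langle e_1+f_1,v\rangle,\qquad\psi_j(v)=\langle e_{j-1}-f_{j-1}-e_j-f_j,v\rangle\quad(2\le j\le k),$$

$$g(x)=-\langle u_0,x\rangle+\frac{\delta_2}2\sum_{j=1}^k|\psi_j(x-x_0)|.$$

The gradients $\nabla\psi_j$ are mutually orthogonal and have norm at most $2$. Hence $g$ is Lipschitz with constant $\Lambda+\delta_2\sqrt k=\Lambda+\|u^\circ-u_0\|\le3\Lambda$.

By the same orthogonality, the answer to call $s$ is obtained from $x_0+q_s$ by soft thresholding separately along each $\nabla\psi_j$. For $j>s$ we have $\psi_j(q_s)=0$, so these terms contribute neither a displacement nor a function value. The answer therefore depends only on vectors already chosen, and the construction is consistent.

Let $c_0=h(x_0)-\langle u_0,x_0\rangle$. All $\psi_j$ vanish at $x^\circ-x_0$. Since $\Delta(x^\circ,u_0)\le t$,

$$\Phi^*\le h(x^\circ)-\langle u_0,x^\circ\rangle\le t-h^*(u_0)\le c_0+t.$$

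On the other hand, $e_k,f_k\perp q_k$ implies $\sum_j\psi_j(q_k)=\delta_1-2\sum_j\langle f_j,q_k\rangle$. Using $\Delta(x_0,u^\circ)\le t$, we obtain

$$\begin{aligned}\Phi(\hat x)&\ge h(\hat x)-\langle u^\circ,\hat x\rangle+\langle u^\circ-u_0,x_0\rangle+\tfrac12\delta_1\delta_2\\&\ge-h^*(u^\circ)+\langle u^\circ-u_0,x_0\rangle+\tfrac12\delta_1\delta_2\ \ge\ c_0-t+\tfrac12\delta_1\delta_2.\end{aligned}$$

Therefore $\Phi(\hat x)-\Phi^*>t\ge\varepsilon$. □

### 4.2 Upper Bound

We combine level sets of cutting-plane models [9] with the separating half-spaces of splitting methods [5, 8]. The primal and dual level sets may both be wide without forming a $t$-face for small $t$. In that case the definition of $\nu$ forces a large gap $\Delta$ between their central parts. We turn this gap into deeper cuts by running Douglas–Rachford steps on a modified function $\tilde h$.

**Theorem 3** *Let $m=\nu(h;\Lambda,\varepsilon)+1$. Then $\mathcal N(h;\Lambda,\varepsilon)\le Cm(m+J)J^2$.*

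*Proof* Normalize $\Lambda=1$. Every call yields a point $y_i$, its value, and a subgradient $w_i\in\partial g(y_i)$.

*Step 1: phases.* From the calls made so far, form

$$\varphi(x)=h(x)+\max_i\{g(y_i)+\langle w_i,x-y_i\rangle\},\qquad\psi(u)=-h^*(u)+\min_i\{g(y_i)+\langle u,y_i\rangle\}.$$

Put $a=\min\varphi\le\Phi^*$ and $b=\max_{\mathbb B}\psi$. The minimax theorem and Fenchel duality provide a convex combination $\bar y=\sum\lambda_iy_i$ and a point $\bar x$ with

$$b=\sum_i\lambda_ig(y_i)+h(\bar x)+\|\bar x-\bar y\|\ge\Phi(\bar x).$$

It therefore suffices to reach $b-a\le\varepsilon$. The initial call $z=0$, $\beta=1$ gives $\|y_1\|\le1$ and $b-a\le4$.

A phase starts with $\Gamma=b-a>\varepsilon$. We keep $a,b,\Gamma$ fixed during the phase, update the models after each call, and set

$$P=\{x:\varphi(x)\le a+\Gamma/4\},\qquad D=\{u\in\mathbb B:\psi(u)\ge b-\Gamma/4\}.$$

These compact convex sets shrink. The phase ends when one of them is empty. The new gap is then at most $3\Gamma/4$, so there are $O(J)$ phases.

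For $x\in P$, $u\in D$ and every answer $(y,w)$ received,

$$h(x)+h^*(u)\le\langle u,y\rangle+\langle w,y-x\rangle-\Gamma/2.\tag{4.2}$$

Moreover, $\varphi-h$ is convex and $\varphi\ge a$. Hence $x\pm\xi\in P$ implies $h(x+\xi)+h(x-\xi)\le2h(x)+\Gamma/2$. The same holds for $h^*$ when $u\pm\zeta\in D$. Adding the four nonnegative numbers $\Delta(x\pm\xi,u\pm\zeta)$ gives

$$\Delta(x+\xi,u+\zeta)\le4\Delta(x,u)+2\Gamma.\tag{4.3}$$

*Step 2: rounds.* For $S\subset\mathbb B$, let $\mathrm{in}(S)\le1$ be the supremum of the inradii of the $m$-boxes in $S$, or $0$ if there are none. A phase consists of rounds. At the start of a round we choose numbers $r\ge\max\{\mathrm{in}(P),\Gamma\}$ and $\rho\ge\max\{\mathrm{in}(D),\Gamma\}$, sets $P'\subset P$ and $D'\subset D$, and a proper closed convex function $\tilde h$ such that

$$\tilde h(x)+\tilde h^*(u)\le h(x)+h^*(u)+\frac\Gamma2-\frac{r\rho}{16}\qquad\text{on }P'\times D'.\tag{4.4}$$

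If $\mathrm{in}(P)\,\mathrm{in}(D)\le8\Gamma$, the round is *final*. Increase the two factors to numbers $r,\rho\le8$ with $r\rho=8\Gamma$, and take $P'=P$, $D'=D$ and $\tilde h=h$.

Otherwise take $r=\mathrm{in}(P)$ and $\rho=\mathrm{in}(D)$. Let $P'$ consist of the centers of the $m$-boxes in $P$ of inradius greater than $r/2$. Define $D'$ in the same way with $\rho/2$. Then

$$\Delta(x,u)>r\rho/16-\Gamma/2\qquad\text{on }P'\times D'.\tag{4.5}$$

Indeed, if (4.5) failed, (4.3) would show that the boxes centered at $x$ and $u$ form an $(r\rho/4)$-face. Their inradii have product greater than $r\rho/4>\varepsilon$, which contradicts $m>\nu$.

Take $\tilde h=(h+\iota_{P'})^{**}$. Then $\tilde h\le h$ on $P'$, and $\tilde h^*(u)=h^*(u)-\inf_{x\in P'}\Delta(x,u)$. Thus (4.5) implies (4.4).

*Step 3: cuts.* Put $\beta=r/\rho$. Given $z$, compute with one call

$$\hat x=\operatorname{prox}_{\beta\tilde h}(z),\qquad y=\operatorname{prox}_{\beta g}(2\hat x-z),\qquad p=\hat x-y.$$

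The subgradients $\hat u=(z-\hat x)/\beta$ and $w=(2\hat x-z-y)/\beta$ satisfy $p=\beta(\hat u+w)$.

Suppose that $(x,u)\in P'\times D'$ still belongs to $P\times D$ after the call. The Fenchel–Young inequality, (4.4) and (4.2) give

$$\langle\hat u,x\rangle+\langle u,\hat x\rangle-\langle\hat u,\hat x\rangle\le\tilde h(x)+\tilde h^*(u)\le\langle u,y\rangle+\langle w,y-x\rangle-\frac{r\rho}{16}.$$

Multiplying by $\beta$ and rearranging, we find

$$\langle p,\,z-(x+\beta u)\rangle\ge\|p\|^2+\frac{r^2}{16}\ge\frac r2\|p\|.\tag{4.6}$$

If $p=0$, no pair survives. Otherwise (4.6) is a cut with margin $r/2$.

By Lemma 1(ii), the set $P+\beta D$ at the start of the round lies within $2mr+2m\beta\rho=4mr$ of a subspace of dimension at most $2m$. Choose the points $z$ by Lemma 3, with $R=4mr$, $R_0=1+\beta$ and $\delta=r/2$. Since $R_0/\delta\le4/\Gamma$, no pair survives after $Cm(m+J)$ calls. At that point either $P'\cap P$ or $D'\cap D$ is empty, and the round ends.

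*Step 4: counting.* A final round ends the phase. Any other round at least halves $\mathrm{in}(P)$ or $\mathrm{in}(D)$. A phase therefore has $O(J)$ rounds, which proves the theorem. □

Let $\mathcal H$ be a family of admissible terms $h$, in arbitrary dimensions. Call a quantity *subpolynomial on $\mathcal H$* if, for all fixed $\Lambda,\alpha>0$, its supremum over $\mathcal H$ is $O(\varepsilon^{-\alpha})$ as $\varepsilon\to0$. Call it *polylogarithmic on $\mathcal H$* if, for each fixed $\Lambda$, that supremum is $O(\log^p(1/\varepsilon))$ for some $p$.

**Corollary 1** *The complexity $\mathcal N$ is polylogarithmic on $\mathcal H$ if and only if $\nu$ is. Moreover, the following are equivalent:*

(i) *$\mathcal N$ is subpolynomial on $\mathcal H$;*

(ii) *$\nu$ is subpolynomial on $\mathcal H$;*

(iii) *the worst-case number of evaluations made by Algorithm 1 is subpolynomial on $\mathcal H$.*

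*Proof* Theorems 2 and 3 give the first claim and the equivalence of (i) and (ii). Under (ii), fix $\ell$ with $2(3/4)^\ell<\alpha$. Then (3.13) is $O(\varepsilon^{-\alpha})$, which gives (iii). Finally, (iii) implies (i) by definition. □

## 5 Applications

### 5.1 Terms of Bounded Index

To bound the index from above, it is convenient to use a scale-free quantity. For any proper closed convex $h$, with domain not necessarily bounded, put

$$\omega(h)=\sup\ \min_{k\ge0}\Big\{2k+\frac{d_k(P)\,d_k(D)}t\Big\},$$

where the supremum is over all $t>0$ and all finite $t$-faces. Lemma 1(iii) gives

$$\nu(h;\Lambda,\varepsilon)\le\omega(h)\qquad\text{for all }\Lambda,\varepsilon>0.\tag{5.1}$$

**Proposition 1**

(i) *$\omega(h^*)=\omega(h)$. If the relative interiors of the domains of $h_1$ and $h_2$ meet, then $\omega(h_1+h_2)\le\omega(h_1)+\omega(h_2)$.*

(ii) *If $h$ is invariant under all orthogonal maps that fix a $k$-dimensional subspace $S$ pointwise, then $\omega(h)\le2k+4$.*

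(iii) *If $h$ is $\mu$-strongly convex with $L$-Lipschitz gradient on $\mathbb R^n$, then $\omega(h)\le2+2\sqrt{L/\mu}$.*

(iv) *Let the compact convex set $X$ be a union of balls of radius $r$. Suppose that, for each unit vector, $X$ lies in a ball of radius $R$ that touches $X$ at a point with that outer normal. Then $\omega(\iota_X)\le2+2\sqrt{R/r}$.*

*Proof* Let $(P,D)$ be a finite $t$-face.

(i) Conjugation exchanges $P$ and $D$. For the sum, each $u\in D$ splits as $u_1+u_2$ with $(h_1+h_2)^*(u)=h_1^*(u_1)+h_2^*(u_2)$ [16, Theorem 16.4]. The gap is then the sum of the two nonnegative gaps. Hence $D\subset D_1+D_2$, where $(P,D_i)$ is a finite $t$-face of $h_i$. It remains to observe that

$$d_{k_1+k_2}(P)\,d_{k_1+k_2}(D)\le d_{k_1}(P)\,d_{k_1}(D_1)+d_{k_2}(P)\,d_{k_2}(D_2).$$

(ii) Let $v,w$ be the components in $S^\perp$ of $x\in P$ and $u\in D$, and let $\alpha$ be their angle. Turning $v$ into the direction of $w$ preserves $h$ and leaves the gap nonnegative. Thus

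$$t\ge\|v\|\|w\|(1-\cos\alpha)\ge\tfrac12\|v\|\|w\|\sin^2\alpha.$$

Let $a,b$ be the largest norms of such $v,w$. We may assume that both are positive. Every $v$ lies within $\sqrt{2ta/b}$ of the line through a longest $w$. Every $w$ lies within $\sqrt{2tb/a}$ of the line through a longest $v$. Therefore $d_{k+1}(P)\,d_{k+1}(D)\le2t$.

(iii) We have $\Delta(x,u)\ge\frac\mu2\|x-\nabla h^*(u)\|^2$ and $\Delta(x,u)\ge\frac1{2L}\|u-\nabla h(x)\|^2$. Hence $d_1(P)\le\sqrt{2t/\mu}$ and $d_1(D)\le\sqrt{2Lt}$.

(iv) Let $b=\max_{u\in D}\|u\|$, which we may assume positive. The outer ball for a longest $u$ shows that $P$ lies within $\sqrt{2Rt/b}$ of the touching point. Fix $x\in P$ and a ball $x_0+r\mathbb B\subset X$ containing it. For $u\in D$,

$$t\ge r\|u\|-\langle u,x-x_0\rangle\ge\frac r{2b}\operatorname{dist}\big(u,\mathbb R(x-x_0)\big)^2.$$

Thus $d_1(P)\,d_1(D)\le2t\sqrt{R/r}$. □

By (ii), any nonempty intersection of $q$ balls, half-spaces and circular cones has $\omega\le4q+4$. For a bounded set $X$ of this kind and any closed convex $Y$ that meets it, Algorithm 1 finds $x\in X$ with $\operatorname{dist}(x,Y)\le\varepsilon$ using polylogarithmically many projections. This holds uniformly in the dimension, even when the sets are tangent.

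Such sets also preserve the accelerated rate of proximal gradient methods, up to logarithms.

**Corollary 2** *Let $X\subset\mathbb B$ be nonempty, closed and convex, and let $g$ be as in (1.1). Let $f$ be convex with $L$-Lipschitz gradient on $\mathbb R^n$, and let $\varepsilon\le\min\{L,\Lambda\}/4$. Then $f+g$ can be minimized over $X$ to accuracy $\varepsilon$ with $O(\sqrt{L/\varepsilon})$ gradients. Each gradient is accompanied by at most*

$$\big(\log((L+\Lambda)/\varepsilon)\big)^{C\log(\omega(\iota_X)+2)}$$

*projections onto $X$ and calls to $g$.*

*Proof* Use the inexact accelerated proximal gradient method from a point $x_0\in X$. By [17, Proposition 2], if subproblem $i$ is solved to objective accuracy $\varepsilon_i$, the error after $k$ steps is at most

$$\frac{2L}{(k+1)^2}\Big(\|x_0-x^*\|+2\sum_{i\le k}i\sqrt{2\varepsilon_i/L}+\Big(2\sum_{i\le k}i^2\varepsilon_i/L\Big)^{1/2}\Big)^2.$$

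For $\varepsilon_i=\min\{Li^{-6},\Lambda/4\}$ this is $O(L/k^2)$.

Each subproblem is (1.1) with $h=\iota_X+\frac L2\|\cdot-z\|^2$. The proximal operator of this $h$ costs one projection, and Proposition 1 gives $\omega(h)\le\omega(\iota_X)+4$. Apply (5.1) and Theorem 1. □

### 5.2 Boxes, Polytopes and $\ell_p$ Balls

Lemma 1(iii) with $k=0$ shows that every admissible $h$ has $\nu(h;\Lambda,\varepsilon)\le\min\{n,\Lambda/\varepsilon\}$. The cube attains this order.

**Proposition 2**

(i) *For $X=n^{-1/2}[-1,1]^n$, both $\nu$ and $\mathcal N$ are at least $c\min\{n,\Lambda/\varepsilon\}-1$.*

(ii) *Every $n$-dimensional polytope in $\mathbb B$ has $\nu\ge\lfloor n/2\rfloor$ for all sufficiently small $\varepsilon$.*

(iii) *Let $p\in[1,\infty]$ with $p\ne2$. There is a constant $C_p$ such that the $\ell_p$ ball in $\mathbb R^{2m+1}$, scaled to circumradius one, has $\nu\ge m$ whenever $\varepsilon\le\Lambda(2m)^{-C_p}$.*

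*Proof* (i) Assume $n\ge2$ and put $m=\lfloor n/2\rfloor$. Let $P$ be the face on which all coordinates after the first $m$ equal $n^{-1/2}$. Let $D$ consist of the vectors with $u_i\in[0,\Lambda n^{-1/2}]$ for $m<i\le2m$ and all other coordinates zero. These $m$-boxes form a $0$-face with $r\rho=\Lambda/(2n)$. Apply (2.2) with $q=\lceil2n\varepsilon/\Lambda\rceil$, and then Theorem 2.

(ii) Take small boxes in a face of dimension $\lfloor n/2\rfloor$ and in its normal cone.

(iii) Let $p>2$ and let $p'$ be the conjugate exponent. We treat both balls at once. Define $\kappa\in(0,1)$ by $\kappa^{1/p-1/2}=16m^2$, and let $\mathbf 1\in\mathbb R^{m+1}$ be the vector of ones. Consider

$$x=\frac{\big((m+1)^{-1/p}\mathbf 1,\ v\big)}{1+\kappa},\qquad u=\frac{\big((m+1)^{-1/p'}(\mathbf 1+w),\ 0\big)}{1+\kappa},$$

where $v\in\mathbb R^m$ has $\|v\|\le\kappa^{1/p}$, and $w\perp\mathbf 1$ has $\|w\|^2\le\kappa$.

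Then $\|x\|_p\le1$. The inequality $|1+s|^{p'}\le1+p's+s^2$ gives $\|u\|_{p'}\le1$. Also $\langle x,u\rangle=(1+\kappa)^{-2}\ge1-2\kappa$. These two sets therefore form a $2\kappa$-face of the unit $\ell_p$ ball and, in the reverse order, of the unit $\ell_{p'}$ ball.

They contain $m$-dimensional cubes whose inradii have product at least $\kappa^{1/p+1/2}/(8m^2)=2\kappa$. Scale the ball to circumradius one, and multiply the dual set by $\Lambda(2m+1)^{-1/2}$. The gap and the product of the inradii are multiplied by the same factor, which is at least $\Lambda/(2m+1)$. Hence $\nu\ge m$ for $\varepsilon\le2\kappa\Lambda/(2m+1)$. □

By (iii) and Corollary 1, the $\ell_p$ balls have subpolynomial complexity, uniformly in the dimension, only for $p=2$.

The two sets used in the experiments of [15] thus lie at opposite extremes. Over a ball, separate oracles retain the $O(1/k^2)$ rate up to logarithms for every Lipschitz convex regularizer. Over a box of dimension at least $\Lambda/\varepsilon$, no deterministic method with black-box access to $g$, inertial or not, improves the order $\Lambda/\varepsilon$ in the worst case. This holds even without the quadratic term.

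## 6 Conclusion

For a convex term with bounded domain, the box index determines the deterministic cost of combining it with a Lipschitz proximal black box. It does so up to a square, logarithmic factors and a constant factor in the Lipschitz bound. A single subspace Douglas–Rachford method attains subpolynomial complexity on exactly the families for which this is possible.

Three questions remain. We have not closed the gap between $\nu$ and $\nu^2$ in (1.2). We do not know whether a method that sees $h$ only through its proximal operator can be polynomial in both $\nu$ and $J$. Finally, we have not proved a version of Theorem 2 for randomized methods.

## References

1. Beck, J., Fiala, T.: "Integer-making" theorems. Discrete Appl. Math. **3**, 1–8 (1981)
2. Becker, S., Fadili, J., Ochs, P.: On quasi-Newton forward-backward splitting: proximal calculus and convergence. SIAM J. Optim. **29**, 2445–2481 (2019)
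3. Bullins, B., Guzmán, C., Martínez-Rubio, D., Molina, M.: The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687 (2026)
4. Davis, D., Yin, W.: Convergence rate analysis of several splitting schemes. In: Splitting Methods in Communication, Imaging, Science, and Engineering, pp. 115–163. Springer (2016)
5. Eckstein, J., Svaiter, B.F.: A family of projective splitting methods for the sum of two maximal monotone operators. Math. Program. **111**, 173–199 (2008)
6. Gilad-Bachrach, R., Navot, A., Tishby, N.: Bayes and Tukey meet at the center point. In: Conference on Learning Theory (2004)
7. Giselsson, P., Boyd, S.: Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. IEEE Trans. Autom. Control **62**, 532–544 (2017)
8. Han, D., He, H., Yang, H., Yuan, X.: A customized Douglas–Rachford splitting algorithm for separable convex minimization with linear constraints. Numer. Math. **127**, 167–200 (2014)
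9. Lemaréchal, C., Nemirovskii, A., Nesterov, Y.: New variants of bundle methods. Math. Program. **69**, 111–147 (1995)
10. Lovász, L., Vempala, S.: The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms **30**, 307–358 (2007)
11. Narkiss, G., Zibulevsky, M.: Sequential subspace optimization method for large-scale unconstrained problems. Technical report, Technion (2005)
12. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
13. Ouyang, Y., Xu, Y.: Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Math. Program. **185**, 1–35 (2021)
14. Pinkus, A.: n-Widths in Approximation Theory. Springer (1985)
15. Qu, Y., He, H., Han, D.: A partially inertial customized Douglas–Rachford splitting method for a class of structured optimization problems. J. Sci. Comput. **98**, 9 (2024)
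16. Rockafellar, R.T.: Convex Analysis. Princeton University Press (1970)
17. Schmidt, M., Le Roux, N., Bach, F.: Convergence rates of inexact proximal-gradient methods for convex optimization. In: Advances in Neural Information Processing Systems 24 (2011)
18. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: Advances in Neural Information Processing Systems 29 (2016)
19. Xu, Y.: First-order methods for problems with O(1) functional constraints can have almost the same convergence rate as for unconstrained problems. SIAM J. Optim. **32**, 1759–1790 (2022)
20. Yu, Y.: On decomposing the proximal map. In: Advances in Neural Information Processing Systems 26 (2013)
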